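# Sharp Value Bounds for Multi-armed Angle-based Direct Learning of Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Angle-based direct learning (AD-learning) estimates an individualized treatment rule (ITR) from a trial with $K$ treatments and $n$ patients. When $s$ of the $p$ covariates interact with treatment, Qi et al. (2020) bounded its value reduction by $K^3\sqrt{s/n}$, up to logarithms, for bounded and well conditioned covariates. Optimal prediction bounds for group sparse regression lower this to $K\sqrt{s/n}$. We show that the minimax rate is $\sqrt{Ks\log(eKp/s)/n}$, and we also determine the minimax rate under a margin condition. One estimator attains both rates without knowing $s$, with no assumption on the covariate distribution and with only two conditional moments of the outcome. The group penalized estimator cannot attain the first rate for any tuning parameter. Since our estimator searches over subsets, we also give a polynomial time estimator with rate $K^{3/4}\sqrt{s/n}$, up to logarithms, for well conditioned covariates. A low-degree lower bound gives evidence that this exponent cannot be improved efficiently.

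**Keywords:** Group sparsity; Median of means; Minimax rate; Multi-armed treatments; Statistical-computational gap

## 1 Introduction

An ITR assigns a treatment to each patient according to his or her covariates. Its quality is measured by the value reduction, the expected outcome that is lost relative to the best rule. When a trial compares many treatments and records many covariates, the dependence of the value reduction on both numbers determines how large the trial must be.

Existing approaches fall into two broad groups. Regression methods estimate treatment effects and recommend the treatment with the largest estimate (Qian and Murphy (2011)). Policy search methods maximize an estimated value over a class of rules (Zhao et al. (2012), Zhou et al. (2023)). The AD-learning method of Qi et al. (2020) codes the treatments as simplex vertices and fits a multiple response regression with a group penalty, which avoids modeling the main effect. Its robustness and efficiency were later improved by Meng and Qiao (2020), Mo and Liu (2022) and Shah et al. (2023). Ma et al. (2023) handled many treatments by assuming that they form clusters.

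Guarantees for AD-learning pass through the prediction error summed over all treatments. Under group sparsity, the order of this error is essentially known (Lounici et al. (2011)), and it gives a value reduction of order $\sqrt{Ks(K+\log p)/n}$. Alternatively, one can fit a separate lasso for each treatment and use the $l_1$ error bound of Bickel et al. (2009). For bounded covariates this gives $s\sqrt{K\log(Kp)/n}$. To our knowledge, the smaller of these two is the best available bound, unless linear combinations of the covariates are assumed to have light tails. Both bounds need a restricted eigenvalue condition.

We control instead the largest error among the treatments for each patient. Our main result, Theorem 2, bounds this loss for every covariate distribution, and Theorem 3 shows that the resulting value bounds are sharp in $n$, $p$, $s$ and $K$. Table 1 summarizes the comparison.

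**Table 1:** Value reduction without a margin condition, omitting logarithms.

| Method | Rate | Covariates | Lower bound |
|---|---|---|---|
| Qi et al. (2020), Theorem 2 | $K^3\sqrt{s/n}$ | bounded, well conditioned | |
| Best of group and separate lasso | $\sqrt{Ks\min(s,K)/n}$ | bounded, well conditioned | Theorem 4 (group lasso) |
| Section 3, polynomial time | $\sqrt{Ks\min(s,\sqrt K)/n}$ | bounded, well conditioned | Theorem 6 (low degree) |
| Section 2 | $\sqrt{Ks/n}$ | arbitrary | Theorem 3 (minimax) |

The closest phenomenon we know is due to Collier and Dalalyan (2019), who estimated the sum of a sparse family of Gaussian mean vectors. They found that subset search, group thresholding and coordinatewise thresholding give three different powers of the dimension. The factor $\sqrt K$ in Section 3 has the same origin as their group thresholding rate. Selecting among policy models on held-out data was studied by Lee et al. (2022). For bandits without covariates, Di et al. (2027) split the risk over a union of models into a within-model part and an aggregation part. Other borrowed tools are credited where they are used.

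Section 2 constructs the minimax estimator and Section 3 the polynomial time estimator. Section 4 states their guarantees and the lower bounds. Section 5 concludes, and all proofs are in the Appendix.

## 2 Angle Based Direct Learning with Many Treatments

We write $[K]=\{1,\dots,K\}$. For a matrix $\mathbf G$, $\mathbf G_j$ is its $j$-th row, $\mathbf G_S$ collects the rows in $S$, and $\|\mathbf G\|$ is its Frobenius norm. For a design matrix $\mathbf X$, however, $\mathbf X_S$ collects the columns in $S$. The letters $c$ and $C$ denote positive constants that may change between occurrences.

We observe $n$ independent copies of $(\mathbf x,A,R)$. The covariate vector $\mathbf x\in\mathbb R^p$, $p\ge2$, may include an intercept. As in Theorem 2 of Qi et al. (2020), the treatment $A$ is uniform on $[K]$, $K\ge2$, and independent of $\mathbf x$. Let $Q_k(\mathbf x)=\mathbf E[R\mid\mathbf x,A=k]$. A rule $d$ has value $V(d)=\mathbf E\,Q_{d(\mathbf x)}(\mathbf x)$, which is maximized by $d_0=\operatorname{argmax}_kQ_k$. Ties are always broken by the smallest index.

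### 2.1 The Direct Learning Framework

Let $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^{K-1}$ be unit vectors with pairwise inner products $-1/(K-1)$. AD-learning estimates $\mathbf f_0(\mathbf x)=\mathbf E[KR\mathbf w_A\mid\mathbf x]$. We use the equivalent coordinates
$$
Y_k=(K-1)R\,\mathbf w_k^T\mathbf w_A=R\{K\,\mathbb I(A=k)-1\},\qquad
\delta_k=\frac{K-1}{K}\mathbf w_k^T\mathbf f_0=Q_k-\frac1K\sum_jQ_j ,
$$
and write $\mathbf y=(Y_k)_{k\le K}$ and $\boldsymbol\delta=(\delta_k)_{k\le K}$. An estimate $\mathbf g$ of $\boldsymbol\delta$ gives the rule $d_{\mathbf g}=\operatorname{argmax}_kg_k$. This is the least angle rule for the decision function $\sum_kg_k\mathbf w_k$. We measure errors in the norm
$$
\|\mathbf g\|_\star=\Big\{\mathbf E_{\mathbf x}\max_kg_k(\mathbf x)^2\Big\}^{1/2}.
$$

**Assumption 1.** *(1) The function $\mathbf f_0$ is linear and depends on at most $s$ covariates, $1\le s\le p$. Equivalently, $\boldsymbol\delta(\mathbf x)=\boldsymbol\Theta^T\mathbf x$, where the rows of $\boldsymbol\Theta$ vanish outside a set $S_0$ of size $s$.*

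*(2) $\mathbf E[R^2\mid\mathbf x,A]\le\tau^2$ for a known $\tau$.*

The main effect need not be linear or sparse. Part (2) is weaker than the boundedness of $R$ assumed by Qi et al. (2020).

**Lemma 1.** *Under Assumption 1, $\mathbf E[\mathbf y\mid\mathbf x]=\boldsymbol\delta(\mathbf x)$ and $\mathbf E[\mathbf y\mathbf y^T\mid\mathbf x]\preceq K\tau^2\mathbf I$. Moreover, $|\delta_k(\mathbf x)|\le2\tau$ and $\|\boldsymbol\delta(\mathbf x)\|^2\le K\tau^2$.*

### 2.2 Estimation on a Given Set of Covariates

Fix $\eta\in(0,1/4]$, and let $J(M)$ be the smallest odd integer not less than $\log_2(4M/\eta^2)$. For a nonnegative random variable $Z$, the notation $Z\le_\eta z$ means that both $\mathbf EZ\le z$ and $\mathbf P[Z>z]\le\eta$. The next lemma is a pointwise version of the median device of Nemirovsky and Yudin (1983).

**Lemma 2.** *Let $\mathbf e^1,\dots,\mathbf e^J$ be independent random functions of $\mathbf x$ with values in $\mathbb R^M$, where $J\ge J(M)$ is odd. Suppose that $\mathbf E\,e^b_k(\mathbf x)^2\le v(\mathbf x)^2$ for all $b$, $k$ and almost every fixed $\mathbf x$. Then their coordinatewise median satisfies*
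$$
\|\operatorname{med}_b\mathbf e^b\|_\star^2\le_\eta16\,\mathbf E_{\mathbf x}v(\mathbf x)^2 .
$$

Given $S\subseteq[p]$, divide a sample into $J=J(K)$ blocks of equal size $N$, discarding any remainder. Let $\mathbf X^b$ and $\mathbf Y^b$ be the design and response matrices of block $b$. Define
$$
g^S_k(\mathbf x)=\operatorname{med}_{b\le J}\ \operatorname{clip}\Big\{\mathbf x_S^T\big(\mathbf X_S^{bT}\mathbf X^b_S\big)^{+}\mathbf X_S^{bT}\mathbf Y^b_{\cdot k}\Big\},\tag{1}
$$
where $+$ denotes the pseudoinverse and clip is the projection onto $[-2\tau,2\tau]$. The function $\mathbf g^S$ depends only on $\mathbf x_S$, but it need not be linear.

**Lemma 3.** *Under Assumption 1, $\|\mathbf g^{S_0}-\boldsymbol\delta\|_\star^2\le_\eta256K\tau^2s/N$.*

The proof uses the exchangeability of leverage scores, as in Forster and Warmuth (2002) and Mourtada et al. (2022).

### 2.3 Selection of Covariates

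We compare two candidates by squared error, but only at the treatment on which they disagree most. Let $\mathcal G$ be a finite family of functions with values in $[-2\tau,2\tau]^K$. For $\mathbf g,\mathbf g'\in\mathcal G$, put
$$
\ell_{\mathbf g,\mathbf g'}(\mathbf x,\mathbf y)=\{Y_k-g_k(\mathbf x)\}^2-\{Y_k-g'_k(\mathbf x)\}^2,\qquad k=\operatorname{argmax}_j|g_j(\mathbf x)-g'_j(\mathbf x)| .
$$
Divide a fresh sample into $J(|\mathcal G|)$ blocks of size $N$. Let $\Gamma(\mathbf g,\mathbf g')$ be the median of the block averages of $\ell_{\mathbf g,\mathbf g'}$, and set
$$
\operatorname{Sel}(\mathcal G)=\operatorname*{argmin}_{\mathbf g\in\mathcal G}\ \max_{\mathbf g'\in\mathcal G}\Gamma(\mathbf g,\mathbf g').
$$
This adapts the pairwise comparisons of Devroye and Lugosi (2001) and Lugosi and Mendelson (2020) to the norm $\|\cdot\|_\star$.

**Lemma 4.** *Under Assumption 1, for each fixed $\mathbf g^*\in\mathcal G$ there is a random variable $\epsilon\ge0$ with $\epsilon^2\le_\eta400K\tau^2/N$ such that*
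$$
\|\operatorname{Sel}(\mathcal G)-\boldsymbol\delta\|_\star\le4\|\mathbf g^*-\boldsymbol\delta\|_\star+2\epsilon .
$$

Our estimator uses a separate third of the data for each of the following steps.

1. Compute $\mathbf g^S$ for every nonempty $S\subseteq[p]$.
2. For each $j\in[p]$, compute $\bar{\mathbf g}^j=\operatorname{Sel}\{\mathbf g^S:|S|=j\}$.
3. Compute $\hat{\mathbf g}=\operatorname{Sel}\{\bar{\mathbf g}^1,\dots,\bar{\mathbf g}^p\}$, and let $\hat d_n=d_{\hat{\mathbf g}}$.

Any computation that has fewer observations than blocks returns the zero function.

## 3 Extension to Polynomial Time Estimation

We now replace the subset search by a few rounds of screening. This requires a condition on $\boldsymbol\Sigma=\mathbf E\,\mathbf x\mathbf x^T$. For $\kappa\ge1$, let $T=\lceil6\kappa\log n\rceil$ and $m=s(T+1)$.

**Assumption 2.** *After multiplying $\mathbf x$ by a constant, $\max_jx_j^2\le\kappa$, and $\|\mathbf v\|^2\le\mathbf v^T\boldsymbol\Sigma\mathbf v\le\kappa\|\mathbf v\|^2$ for all $\mathbf v$ with at most $m$ nonzero entries.*

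Let $J$ be the smallest odd integer not less than $6\log(KpT/\eta)$, and divide the data into $(2T+1)J$ blocks of size $N$. To *screen* a set of treatments $\mathcal K\subseteq[K]$, start from $S=\emptyset$ and repeat the following $T$ times, each time on $2J$ fresh blocks.

1. In block $b$, compute $\hat{\mathbf G}^b=N^{-1}\mathbf X^{bT}(\mathbf I-\mathbf P^b_S)\mathbf Y^b_{\cdot\mathcal K}$, where $\mathbf P_S^b$ projects onto the columns of $\mathbf X^b_S$.
2. Give covariate $j$ the score $U_j=\operatorname{med}_{b\le J}\langle\hat{\mathbf G}_j^{2b-1},\hat{\mathbf G}_j^{2b}\rangle$.
3. Add to $S$ the $s$ covariates with the largest scores.

The inner product in Step 2 uses independent blocks. Its noise therefore grows like $\sqrt{|\mathcal K|}$, whereas a squared norm would have a bias of order $|\mathcal K|$.

If $s\ge\sqrt K$, screen $\mathcal K=[K]$ and let every $S_k$ be the resulting set. Otherwise, obtain $S_k$ by screening $\mathcal K=\{k\}$, using the same blocks for all $k$. Finally, compute $\tilde g_k=g_k^{S_k}$ from (1) on the last $J$ blocks, and let $\tilde d_n=d_{\tilde{\mathbf g}}$. Given $s$ and $\kappa$, the running time is polynomial in $n$, $p$ and $K$.

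## 4 Theoretical Properties

### 4.1 Minimax Value Reduction

We use the margin condition of Qian and Murphy (2011).

**Assumption 3.** *There are $C_0>0$ and $\alpha\ge0$ such that, for all $\epsilon>0$,*
$$
\mathbf P\Big[0<\max_jQ_j(\mathbf x)-Q_k(\mathbf x)\le\epsilon\text{ for some }k\Big]\le C_0\epsilon^\alpha .
$$

This always holds with $\alpha=0$ and $C_0=1$. The pairwise margin condition of Qi et al. (2020), with constant $C$, implies it with $C_0=2^\alpha\binom K2C$. The first theorem is the comparison argument of Qian and Murphy (2011), written for our norm.

**Theorem 1.** *For every $\mathbf g$, $V(d_0)-V(d_{\mathbf g})\le2\|\mathbf g-\boldsymbol\delta\|_\star$. Under Assumption 3,*
$$
V(d_0)-V(d_{\mathbf g})\le8\,C_0^{\frac1{2+\alpha}}\big(\|\mathbf g-\boldsymbol\delta\|_\star^2\big)^{\frac{1+\alpha}{2+\alpha}} .
$$

We can now state the main result.

**Theorem 2.** *Suppose that Assumption 1 holds, with an arbitrary distribution of $\mathbf x$, and let*
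$$
\psi_n(\eta)=\frac{K\tau^2s}{n}\log\frac{eKp}{s\eta}.
$$
*There is an absolute constant $C$ such that, in expectation and with probability at least $1-3\eta$,*
$$
\|\hat{\mathbf g}-\boldsymbol\delta\|_\star^2\le C\psi_n(\eta),\qquad V(d_0)-V(\hat d_n)\le C\sqrt{\psi_n(\eta)} .\tag{2}
$$
*If Assumption 3 also holds, then in the same sense*
$$
V(d_0)-V(\hat d_n)\le C\,C_0^{\frac1{2+\alpha}}\psi_n(\eta)^{\frac{1+\alpha}{2+\alpha}} .\tag{3}
$$

**Remark 1.** Bound (34) of Qi et al. (2020) has order $K^{5/2}\sigma\rho^{-2}\{s(\log p)^{1+\gamma}/n\}^{1/2}$ and may fail with probability of order $(\log p)^{-\gamma}$. Here $\gamma>0$, $\rho$ is a restricted eigenvalue, and $\sigma^2$ bounds the error variance of each coordinate of $KR\mathbf w_A$. When the arms have comparable variances, $\sigma^2$ is of order $K\tau^2$. Thus (2) gains a factor $K^{5/2}$ up to logarithms, removes all conditions on the covariates, and has logarithmic dependence on the failure probability. Compared with their bound (35), inequality (3) also lowers the power of $s$ and makes the dependence on $K$ explicit.

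Write $\psi_n=K\tau^2s\log(eKp/s)/n$. The next theorem shows that Theorem 2 with $\eta=1/4$ is sharp up to absolute constants.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every estimated rule $\hat d$.*

*(1) If $C_0^2\psi_n^\alpha\le1$ and $\psi_n\le C_0(\tau/2)^{2+\alpha}$, then some distribution satisfying Assumptions 1 and 3 has*
$$
\mathbf E[V(d_0)-V(\hat d)]\ge c\,C_0^{\frac1{2+\alpha}}\psi_n^{\frac{1+\alpha}{2+\alpha}} .
$$

*(2) If $s\psi_n\le\tau^2$, then some distribution satisfying Assumption 1, with $\mathbf x\in\{\pm1\}^p$ and $\boldsymbol\Sigma=\mathbf I$, has $\mathbf E[V(d_0)-V(\hat d)]\ge c\sqrt{\psi_n}$.*

**Remark 2.** By part (2), bounded and perfectly conditioned covariates do not improve (2). Part (1) concerns unrestricted covariates. When $\alpha>0$, design conditions that give uniform error bounds allow faster rates in $n$, by the argument of Audibert and Tsybakov (2007). We do not claim that (3) is optimal on such smaller classes.

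### 4.2 Suboptimality of the Group Penalty

In our coordinates, and after rescaling $\lambda$, Model (14) of Qi et al. (2020) is
$$
\hat{\boldsymbol\Theta}^\lambda=\operatorname*{argmin}_{\boldsymbol\Theta}\ \frac1{2n}\|\mathbf Y-\mathbf X\boldsymbol\Theta\|^2+\lambda\sum_j\|\boldsymbol\Theta_j\| .\tag{4}
$$
Let $d^\lambda$ be the corresponding rule. No sharper analysis of this rule can give (2).

**Theorem 4.** *Let $K$ be a sufficiently large power of two, $s=K$, $p=K^3$ and $n\ge n_0(K)$. There is a distribution satisfying Assumption 1 with $\tau=2$, $\mathbf x\in\{\pm1\}^p$ and $\boldsymbol\Sigma=\mathbf I$ such that, with probability at least $1/2$,*
$$
\inf_{\lambda\ge0}\{V(d_0)-V(d^\lambda)\}\ge\frac{K}{100}\sqrt{\frac sn}.
$$

### 4.3 Polynomial Time Bounds

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold, and let $L=\log(Kpn/\eta)$. There is a constant $C$ depending only on $\kappa$ such that, if $n\ge CsL^7$, then with probability at least $1-2\eta$,*
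$$
\|\tilde{\mathbf g}-\boldsymbol\delta\|_\star^2\le\tilde\psi_n:=C\,\frac{K\tau^2s\min(s,\sqrt K)L^3}{n}.
$$
*On this event $V(d_0)-V(\tilde d_n)$ is at most $2\tilde\psi_n^{1/2}$. Under Assumption 3 it is also at most $8C_0^{1/(2+\alpha)}\tilde\psi_n^{(1+\alpha)/(2+\alpha)}$.*

We study the remaining factor $K^{1/4}$ by the low-degree method (Hopkins (2018)), in the samplewise form of Brennan et al. (2021). A statistic has *order at most $D$* if it is a sum of functions that each depend on at most $D$ observations. Polynomials of degree $D$ are examples.

**Theorem 6.** *Let $K\to\infty$ through powers of four. Let $s$ be a power of two, $p\ge s^2$, and $D\ge\log n$ an integer, with $K^{3/2}s\le n\le s^2/(KD^2)$. Put $\Delta_n=D^{-1}K^{3/4}\sqrt{s/n}$. For large $K$ there are a distribution $P_0$ and a finite family $\{P_u\}$, all satisfying Assumptions 1 and 2 with $\tau=1$ and $\kappa=6$, with the following properties.*

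*(1) Suppose that a procedure has value reduction at most $\Delta_n/4$ with probability tending to one, uniformly over $\{P_u\}$. Then evaluating its rule on $n$ further observations gives a test of $P_0$ against $\{P_u\}$ whose error probabilities tend to zero.*

*(2) Every statistic $\Phi$ of order at most $D$ in $2n$ observations satisfies*
$$
\big|\operatorname{avg}_u\mathbf E_u\Phi-\mathbf E_0\Phi\big|\le C\sqrt{\operatorname{Var}_0(\Phi)/D}.
$$

**Remark 3.** The choice $s=K^3$, $p=K^6$, $n=K^{9/2}$ and $D=\lceil\log^2n\rceil$ meets the conditions of both Theorems 5 and 6. Any improvement of Theorem 5 by a power of $K$ would therefore solve a testing problem on which statistics of polylogarithmic order fail. This is the usual evidence for a computational barrier. It is not a proof that all polynomial time algorithms fail.

## 5 Conclusion

For group sparse multi-armed trials, the minimax value reduction is of order $\tau\sqrt{Ks\log(eKp/s)/n}$, and its margin version is given by (3). The sample size needed for a given value reduction is therefore nearly linear in $K$, while prediction error bounds suggest quadratic growth. For well conditioned covariates, growth of order $K^{3/2}$ suffices in polynomial time, up to logarithms.

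It remains open whether the upper eigenvalue bound in Assumption 2 can be dropped, and whether the barrier in Theorem 6 follows from a standard hardness assumption. Extensions to survival outcomes are also of interest.

## Appendix

### Proof of Lemma 1

Averaging over $A$ gives the mean. For $\mathbf u\in\mathbb R^K$ with average entry $\bar u$, we have $\mathbf u^T\mathbf y=KR(u_A-\bar u)$. Hence
$$
\mathbf E[(\mathbf u^T\mathbf y)^2\mid\mathbf x]\le K\tau^2\sum_k(u_k-\bar u)^2\le K\tau^2\|\mathbf u\|^2 .
$$
The last two claims follow from $|Q_k|\le\tau$ and $\sum_k\delta_k^2\le\sum_kQ_k^2$. ∎

### Proof of Lemma 2

Fix $\mathbf x$, and let $W(\mathbf x)=\max_k|\operatorname{med}_be^b_k(\mathbf x)|$ and $u_0=2M^{1/J}$. If a median exceeds $uv(\mathbf x)$ in absolute value, so do at least $J/2$ of its arguments. Chebyshev's inequality and a union bound give
$$
\mathbf P[W(\mathbf x)>uv(\mathbf x)]\le M2^Ju^{-J}=(u_0/u)^J .
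$$
Integrating this tail yields $\mathbf EW(\mathbf x)^{J/2}\le2\{u_0v(\mathbf x)\}^{J/2}$. Let $Z=\mathbf E_{\mathbf x}W(\mathbf x)^2$. Since $J\ge4$, Minkowski's integral inequality gives
$$
(\mathbf EZ^{J/4})^{4/J}\le4(4M)^{2/J}\,\mathbf E_{\mathbf x}v^2\le16\,\eta^{4/J}\,\mathbf E_{\mathbf x}v^2,
$$
where the last step uses $4M\le2^J\eta^2$. Jensen's and Markov's inequalities finish the proof. ∎

### Proof of Lemma 3

Consider one block, and restrict all covariates to $S_0$. For an independent point $\mathbf x$, let $h=\mathbf x^T(\mathbf X^T\mathbf X+\mathbf x\mathbf x^T)^+\mathbf x$ be its leverage in the augmented sample. The $N+1$ leverages are exchangeable and sum to at most $s$, so $\mathbf Eh\le s/N$.

If $\mathbf x$ is outside the row space of $\mathbf X$, then $h=1$. Otherwise $h=z/(1+z)$, where $z=\mathbf x^T(\mathbf X^T\mathbf X)^+\mathbf x$.

On $\{h\le1/2\}$, the least squares prediction of $\delta_k(\mathbf x)$ is therefore unbiased given $\mathbf X$ and $\mathbf x$. Its conditional variance is at most $K\tau^2z\le2K\tau^2h$, and clipping does not increase its error. On $\{h>1/2\}$, the squared error after clipping is at most $16\tau^2\le16K\tau^2h$. Now apply Lemma 2 with $v(\mathbf x)^2=16K\tau^2\mathbf E[h\mid\mathbf x]$. ∎

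### Proof of Lemma 4

Let $\rho_{\mathbf g}=\|\mathbf g-\mathbf g^*\|_\star$ and $\rho^*=\|\mathbf g^*-\boldsymbol\delta\|_\star$. At the selected coordinate $k$,
$$
\ell_{\mathbf g,\mathbf g^*}=(g_k-g_k^*)(g_k+g^*_k-2Y_k).
$$
Lemma 1 and the Cauchy–Schwarz inequality give
$$
\mathbf E\ell_{\mathbf g,\mathbf g^*}=\rho_{\mathbf g}^2+2\mathbf E(g_k-g_k^*)(g_k^*-\delta_k)\ge\rho_{\mathbf g}^2-2\rho^*\rho_{\mathbf g},
$$
$$
\mathbf E\ell_{\mathbf g,\mathbf g^*}^2\le(4\tau+2\sqrt K\tau)^2\rho_{\mathbf g}^2\le25K\tau^2\rho_{\mathbf g}^2 .
$$
Let $\epsilon=\max_{\mathbf g}|\Gamma(\mathbf g,\mathbf g^*)-\mathbf E\ell_{\mathbf g,\mathbf g^*}|/\rho_{\mathbf g}$, with $0/0=0$. Lemma 2, applied to constant functions with $M=|\mathcal G|$, gives $\epsilon^2\le_\eta400K\tau^2/N$.

Put $b=2\rho^*+\epsilon$. For all $\mathbf g$ we have $\Gamma(\mathbf g,\mathbf g^*)\ge\rho_{\mathbf g}^2-b\rho_{\mathbf g}\ge-b^2/4$. Since $\Gamma$ is antisymmetric, $\max_{\mathbf g}\Gamma(\mathbf g^*,\mathbf g)\le b^2/4$. The selected $\mathbf g$ therefore satisfies $\rho_{\mathbf g}^2-b\rho_{\mathbf g}\le b^2/4$, so $\rho_{\mathbf g}\le5b/4$. The triangle inequality completes the proof. ∎

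### Proof of Theorem 1

The loss $\Delta(\mathbf x)=\max_k\delta_k(\mathbf x)-\delta_{d_{\mathbf g}(\mathbf x)}(\mathbf x)$ is at most $2\max_k|g_k(\mathbf x)-\delta_k(\mathbf x)|$. This gives the first bound. For any $\epsilon>0$, we have $\Delta\le\epsilon\,\mathbb I(0<\Delta\le\epsilon)+\Delta^2/\epsilon$. Hence
$$
\mathbf E\Delta\le C_0\epsilon^{1+\alpha}+4\|\mathbf g-\boldsymbol\delta\|_\star^2/\epsilon .
$$
Choose $\epsilon$ to make the two terms equal. ∎

### Proof of Theorem 2

Let $L_0=\log\{eKp/(s\eta)\}$. Both $\log\binom ps$ and $\log p$ are at most $s\log(ep/s)$. Thus $J(K)\le CL_0$, while $J(\binom ps)$ and $J(p)$ are at most $CsL_0$.

If one of these three block counts exceeds $\lfloor n/3\rfloor$, the first bound in (2) follows from $\|\hat{\mathbf g}-\boldsymbol\delta\|_\star\le4\tau$. Otherwise, apply Lemma 4 conditionally on the earlier steps, with $\mathbf g^*=\mathbf g^{S_0}$ in Step 2 and $\mathbf g^*=\bar{\mathbf g}^s$ in Step 3. This gives
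$$
\|\hat{\mathbf g}-\boldsymbol\delta\|_\star\le16\|\mathbf g^{S_0}-\boldsymbol\delta\|_\star+8\epsilon_2+2\epsilon_3 .
$$
By Lemmas 3 and 4, the square of each term is $\le_\eta C\psi_n(\eta)$. This proves the first bound. The value bounds follow from Theorem 1, using Jensen's inequality for the expectations. ∎

### Proof of Theorem 3

*A general bound.* Fix a covariate distribution and functions $h_{li}(\mathbf x,k)$, $i\in[M]$, indexed by finitely many $l$. Draw $u=(\xi_l,i_l)_l$ with independent uniform signs $\xi_l$ and independent uniform indices $i_l\in[M]$. Set
$$
Q_k(\mathbf x)=\sum_l\xi_lh_{li_l}(\mathbf x,k),\qquad R\mid\mathbf x,A\sim N(Q_A(\mathbf x),\tau^2/2).
$$
For a rule $d$, let $\phi_{li}=\mathbf Eh_{li}(\mathbf x,d(\mathbf x))$, so that $V_u(d)=\sum_l\xi_l\phi_{li_l}$. Suppose that $\sum_{l,i}\phi_{li}^2\le b^2$ for every $d$. We claim that
$$
\mathbf EV_u(\hat d)\le\Big\{\frac{8b^2I}{\log(eM)}\Big\}^{1/2},\qquad I=\frac{n}{K\tau^2}\,\mathbf E\sum_kQ_k(\mathbf x)^2 .\tag{5}
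$$

Fix $d$ and $\lambda>0$, and put $z_l=\lambda(\sum_i\phi_{li}^2)^{1/2}$. The power series of $\cosh$ gives
$$
\mathbf E_ue^{\lambda V_u(d)}\le\prod_l\{1+(\cosh z_l-1)/M\}.
$$
Moreover, $\log\{1+(\cosh z-1)/M\}\le2z^2/\log(eM)$ for $z\ge0$. Indeed, if $z\ge\frac12\log(eM)$, the left side is at most $z$. Otherwise it is at most $z^2e^z/(2M)\le z^2\sqrt e/(2\sqrt M)$, and $\log(eM)\le2\sqrt M$.

The quantity $I$ is the Kullback–Leibler divergence from the joint law of $u$ and the data to the law in which the data are generated independently of $u$ with $Q\equiv0$. The Donsker–Varadhan inequality therefore gives $\lambda\mathbf EV_u(\hat d)\le I+2\lambda^2b^2/\log(eM)$. Optimizing over $\lambda$ proves (5).

Below, $p'=\lfloor p/s\rfloor$, and the first $sp'$ covariates are labeled $x_{lj}$ with $l\in[s]$, $j\in[p']$.

*Part (1).* Define $t$ by $C_0t^{2+\alpha}=\psi_n/256$, and let $\omega=C_0t^\alpha$. The hypotheses give $\omega\le1$ and $t\le\tau/2$. With probability $1-\omega$, let $\mathbf x=\mathbf 0$. Otherwise choose $l$ uniformly, let $x_{l1},\dots,x_{lp'}$ be independent signs, and set the other covariates to zero. Take $M=Kp'$ and
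$$
h_{l,(j,k')}(\mathbf x,k)=t\,x_{lj}\,\mathbb I(k=k').
$$
Assumption 1 holds. Every positive gap equals $t$ and occurs only when $\mathbf x\ne\mathbf 0$, so Assumption 3 holds too.

The optimal value is $t\omega/2$. Bessel's inequality gives $\sum_j\phi_{l,(j,k)}^2\le(t\omega/s)^2\,\mathbf P[d(\mathbf x)=k\mid l]$, so we may take $b^2=t^2\omega^2/s$. Since $\log(eKp/s)\le2\log(eM)$, we have $I=n\omega t^2/(K\tau^2)\le s\log(eM)/128$. By (5), the average value reduction is at least $t\omega/4$, which proves the claim.

*Part (2).* We use two families. In each, $t^2=2^{-10}K\tau^2s\log(eM)/n$ and $I=nt^2/(K\tau^2)$.

In the first, $\mathbf x$ is uniform on $\{\pm1\}^p$, $M=p'$ and $h_{lj}=ts^{-1/2}x_{lj}\mathbb I(k=1)$. Bessel's inequality gives $b^2=t^2/s$. By Khintchine's inequality, the optimal value $\mathbf E|Q_1|/2$ is at least $t/4$.

In the second, let $s'\in(s/2,s]$ be a power of two. The first $s'$ covariates form a uniformly chosen row of a Hadamard matrix, and the others are independent signs. Take $M=K$ and $h_{lk'}=t\,\mathbb I(\text{row }l\text{ is chosen})\,\mathbb I(k=k')$ for $l\in[s']$. By orthogonality of the rows, these functions are linear in the first $s'$ covariates. Here $b^2=t^2/s'$, and the average optimal value is $t/2$.

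In both families $\boldsymbol\Sigma=\mathbf I$ and $Q_k^2\le st^2\le\tau^2/2$. By (5), the average value reduction is at least $t/8$. Finally, $\max\{\log(ep'),\log(eK)\}\ge\frac12\log(eKp/s)$. ∎

### Proof of Theorem 4

Let $\mathbf H$ be a Hadamard matrix of order $K$ whose first row and column consist of ones. A patient has a uniform type $l\in[K]$, and $(x_1,\dots,x_K)$ is row $l$ of $\mathbf H$. The other covariates are independent signs. With $a=\sqrt{K/n}$, let
$$
Q_k(\mathbf x)=aK\{\mathbb I(k=l)+\tfrac34\mathbb I(k=1)\},\qquad R\mid\mathbf x,A\sim N(Q_A(\mathbf x),1).
$$
For a patient of type $l\ne1$, any treatment other than $l$ loses at least $aK/4$.

Measure $\boldsymbol\Theta$, $\hat{\boldsymbol\Theta}^\lambda$ and $\lambda$ in units of $a$. Then $\Theta_{jk}=H_{kj}$ for $2\le j\le K$, $\Theta_{1k}=\frac34\{K\mathbb I(k=1)-1\}$, and the other rows vanish. Let $\mathbf Z=\mathbf X^T\mathbf Y/(na)$ and $\hat{\boldsymbol\Sigma}=\mathbf X^T\mathbf X/n$. As $n\to\infty$, the rows of $\mathbf Z-\boldsymbol\Theta$ converge in law to independent $N(\mathbf 0,\mathbf I-\mathbf 1\mathbf 1^T/K)$ vectors.

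The optimality conditions for (4) read
$$
\hat{\boldsymbol\Theta}^\lambda_j=\gamma_j\tilde{\mathbf Z}_j,\qquad\gamma_j=(1-\lambda/\|\tilde{\mathbf Z}_j\|)_+,\qquad\tilde{\mathbf Z}=\mathbf Z+(\mathbf I-\hat{\boldsymbol\Sigma})\hat{\boldsymbol\Theta}^\lambda .
$$
Comparing the objective with its value at zero gives $\|\hat{\boldsymbol\Theta}^\lambda\|\le2\|\mathbf Z\|/\lambda_{\min}(\hat{\boldsymbol\Sigma})$. Hence $\sup_\lambda\|\tilde{\mathbf Z}-\mathbf Z\|\to0$ in probability.

Put $z_{jl}=\tilde Z_{jl}-\tilde Z_{j1}$. Let $n\to\infty$ and then $K\to\infty$. Gaussian and chi-square tail bounds, with a union bound over polynomially many indices, show that the following hold with probability tending to one, uniformly in $\lambda$, $j$ and $l\ne1$:

- $\|\tilde{\mathbf Z}_1\|=(\frac34+o(1))K$ and $z_{1l}=-(\frac34+o(1))K$;
- $\|\tilde{\mathbf Z}_j\|^2$ equals $(2+o(1))K$ for $2\le j\le K$, and $(1+o(1))K$ for $j>K$;
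- $\sum_{j=2}^KH_{lj}z_{jl}=(1+o(1))K$, $\ \sum_{j=2}^K|z_{jl}|\le4K$, and $\sum_{j>K}z_{jl}^2\ge K^3$.

For a new patient of type $l\ne1$, the fitted advantage of treatment $l$ over treatment 1 is $U+W$, where
$$
U=\sum_{j\le K}\gamma_jH_{lj}z_{jl},\qquad W=\sum_{j>K}\gamma_jz_{jl}x_j .
$$
Here $|U|\le5K$, and $W$ is a Rademacher sum given the data. There are three cases.

If $\lambda\le\sqrt K/2$, then $\gamma_j\ge0.4$ for $j>K$, so $\operatorname{Var}W\ge0.16K^3$. Symmetry and the Paley–Zygmund inequality give $\mathbf P[W<-5K]\ge1/24$ for large $K$.

If $\sqrt K/2<\lambda\le2\sqrt K$, then $\gamma_1=1-o(1)$ and $\gamma_j=(1-\lambda/\sqrt{2K})_++o(1)$ for $2\le j\le K$. Thus $U\le(1-2^{-3/2}-\frac34+o(1))K<0$, while $\mathbf P[W\le0]\ge1/2$.

If $\lambda>2\sqrt K$, only the intercept row can be nonzero. The rule is then constant, and it is correct for at most one type.

In every case the value reduction is at least $\frac{K-2}{K}\cdot\frac1{24}\cdot\frac{aK}4\ge aK/100$. Since $s=K$, we have $aK=K\sqrt{s/n}$. ∎

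### Proof of Theorem 5

*Regular blocks.* Let $\varepsilon\in(0,1/2]$, chosen below, depend only on $\kappa$. Call a block with Gram matrix $\hat{\boldsymbol\Sigma}$ *regular* if $|\mathbf v^T(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf v|\le\varepsilon\|\mathbf v\|^2$ for all $m$-sparse $\mathbf v$.

We use the following result of Rudelson and Zhou (2013; Theorem 4.2 of the arXiv version). Suppose that $\|\mathbf x\|_\infty\le B$ and that the smallest $m$-sparse eigenvalue of $\boldsymbol\Sigma$ is $\rho>0$, where $m\le p$. Let $\varepsilon'\in(0,1)$ and $N\ge z\log^3z$, where $z=CB^2m\log p/(\rho\varepsilon'^2)$. Then, with probability at least $1-2\exp\{-\varepsilon'\rho N/(6B^2m)\}$, the ratio $(\mathbf v^T\hat{\boldsymbol\Sigma}\mathbf v/\mathbf v^T\boldsymbol\Sigma\mathbf v)^{1/2}$ is within $\varepsilon'$ of one for all nonzero $m$-sparse $\mathbf v$.

In our setting $T,J\le CL$, so $N\ge cn/L^2$ is at least a large multiple of $sL^5$. Apply the result with sparsity $\min(m,p)$ and $\varepsilon'=\varepsilon/(3\kappa)$. Each block is then regular with probability at least $1-1/(100n)$.

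*Population progress.* This step follows the usual analysis of forward selection (Shalev-Shwartz et al. (2010)). Condition on the earlier rounds, so that $S$ is fixed and $|S|\le m-2s$. Put $q=|\mathcal K|$.

Let $\mathbf r(\mathbf x)=\boldsymbol\Xi^T\mathbf x$ be the residual of $\boldsymbol\delta_{\mathcal K}$ after population regression on $\mathbf x_S$, with $\boldsymbol\Xi$ supported on the rows $S\cup S_0$. Let $\mathcal E=\mathcal E(S)=\mathbf E\|\mathbf r\|^2$ and $\mathbf G=\boldsymbol\Sigma\boldsymbol\Xi$. Then $\|\boldsymbol\Xi\|^2\le\mathcal E$ and $\mathbf G_S=\mathbf 0$. Consequently $\mathcal E=\langle\boldsymbol\Xi_{S_0},\mathbf G_{S_0}\rangle\le\sqrt{\mathcal E}\,\|\mathbf G_{S_0}\|$. Also, for $|F|=s$, we may subtract $\kappa^{-1}\mathbf G_F^T\mathbf x_F$ from $\mathbf r$. These two facts give
$$
\|\mathbf G_{S_0}\|^2\ge\mathcal E,\qquad\mathcal E(S\cup F)\le\mathcal E-\|\mathbf G_F\|^2/\kappa .\tag{6}
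$$

*Accuracy of the scores.* In a regular block, let $\bar{\mathbf G}=\mathbf E[\hat{\mathbf G}\mid\mathbf X]$. Since $\mathbf G_S=\mathbf 0$,
$$
\bar{\mathbf G}-\mathbf G=(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Xi-\hat{\boldsymbol\Sigma}_{\cdot S}\hat{\boldsymbol\Sigma}_{SS}^{-1}\{(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\Xi\}_S .
$$
Regularity on $S\cup S_0\cup F$ shows that, for every $F$ of size $s$,
$$
\|(\bar{\mathbf G}-\mathbf G)_F\|\le\varepsilon\Big(1+\frac{\kappa+\varepsilon}{1-\varepsilon}\Big)\|\boldsymbol\Xi\|\le4\kappa\varepsilon\sqrt{\mathcal E}.\tag{7}
$$
By Lemma 1, the conditional covariance of $\hat{\mathbf G}_j$ is at most $\nu\mathbf I_q$, where $\nu=\kappa K\tau^2/N$.

Suppose that both blocks of pair $b$ are regular. Let $\gamma_j=\|\mathbf G_j\|$, and let $\beta_{jb}$ be the larger of the two values of $\|\bar{\mathbf G}_j-\mathbf G_j\|$. Given the designs, the mean of $\langle\hat{\mathbf G}_j^{2b-1},\hat{\mathbf G}_j^{2b}\rangle$ is within $2\gamma_j\beta_{jb}+\beta_{jb}^2$ of $\gamma_j^2$. By independence of the two blocks, its variance is at most $2\nu(\gamma_j+\beta_{jb})^2+q\nu^2$. By Chebyshev's inequality, with conditional probability at least $0.99$,
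$$
\big|\langle\hat{\mathbf G}_j^{2b-1},\hat{\mathbf G}_j^{2b}\rangle-\gamma_j^2\big|\le\tfrac12\gamma_j^2+C_1(\beta_{jb}^2+\sqrt q\,\nu),\tag{8}
$$
where $C_1\ge1$ is absolute.

Say that a pair *fails for $j$* if it contains an irregular block or violates (8). Failures are independent across pairs and have probability at most $0.1$. By Hoeffding's inequality, with probability at least $1-pe^{-0.18J}$, fewer than $0.4J$ pairs fail for each $j$.

Let $\zeta_j^2=(10/J)\sum_b\beta_{jb}^2$, where the sum is over regular pairs. At most $0.1J$ of these pairs have $\beta_{jb}>\zeta_j$. Thus more than half of all pairs satisfy (8) with $\beta_{jb}\le\zeta_j$, and so
$$
|U_j-\gamma_j^2|\le\tfrac12\gamma_j^2+C_1(\zeta_j^2+\sqrt q\,\nu)\quad\text{for all }j .
$$
By (7), $\sum_{j\in F}\zeta_j^2\le320\kappa^2\varepsilon^2\mathcal E$ for every $F$ of size $s$.

*Contraction.* Choose $\varepsilon$ so that $640C_1\kappa^2\varepsilon^2=1/4$. The selected set $F$ satisfies $\sum_FU_j\ge\sum_{S_0}U_j$. With the first part of (6), this gives $\frac32\|\mathbf G_F\|^2\ge\frac14\mathcal E-2C_1s\sqrt q\,\nu$. The second part of (6) then gives
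$$
\mathcal E(S\cup F)\le\Big(1-\frac1{6\kappa}\Big)\mathcal E(S)+\frac{4C_1}{3\kappa}s\sqrt q\,\nu .
$$
Since $\mathcal E(\emptyset)\le K\tau^2$, after $T$ rounds
$$
\mathcal E\le K\tau^2/n+8C_1s\sqrt q\,\nu\le Cs\sqrt q\,\nu .
$$
The failure probability over all rounds and all screenings is at most $KTpe^{-0.18J}\le\eta$.

Let $r_k$ be the residual of $\delta_k$ on $\mathbf x_{S_k}$. Joint screening gives $\mathbf E\max_kr_k^2\le Cs\sqrt K\nu$. Under separate screening, each $r_k$ is an $m$-sparse linear function, so $r_k(\mathbf x)^2\le\kappa m\,\mathbf Er_k^2\le Cms\nu$ almost surely. In either case,
$$
\mathbf E\max_kr_k^2\le CLs\min(s,\sqrt K)\,\nu .\tag{9}
$$

*Refitting.* Condition on the sets $S_k$, and write $S=S_k$. In a regular block, the prediction error before clipping is
$$
-r_k(\mathbf x)+\mathbf x_S^T\mathbf a_k+\mathbf x_S^T\hat{\boldsymbol\Sigma}_{SS}^{-1}\frac1N\sum_i\mathbf x_{iS}\{Y_{ik}-\delta_k(\mathbf x_i)\},\qquad\mathbf a_k=\hat{\boldsymbol\Sigma}_{SS}^{-1}\frac1N\sum_i\mathbf x_{iS}r_k(\mathbf x_i).
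$$
The last term of the error has conditional second moment at most $2m\nu$. Set $\mathbf a_k=\mathbf 0$ in an irregular block. Since $\mathbf E\,\mathbf x_Sr_k=\mathbf 0$, we have $\mathbf E\|\mathbf a_k\|^2\le4\kappa m\,\mathbf Er_k^2/N$. As $J\ge J(K)$, Lemma 2 applies with
$$
v(\mathbf x)^2=3\max_kr_k(\mathbf x)^2+3\sum_k\mathbf E[(\mathbf x_{S_k}^T\mathbf a_k)^2\mid\mathbf x]+6m\nu+16\tau^2/n .
$$
Because $\sum_k\mathbf Er_k^2\le\mathbf E\|\boldsymbol\delta\|^2\le K\tau^2$, the second term has mean at most $12\kappa m\nu$. Combining this with (9), $m\le CLs$ and $\nu\le CK\tau^2L^2/n$ proves the norm bound. Theorem 1 gives the value bounds. ∎

### Proof of Theorem 6

*Construction.* Under $P_0$, let $\mathbf x\in\{\pm1\}^p$, $A$ and $R\in\{\pm1\}$ be uniform and independent. Norms and inner products of functions in this proof refer to $P_0$. Put $q=\sqrt K$, $\vartheta=\sqrt{q/s}$ and $a=D^{-1}\sqrt{K/n}$. The hypotheses imply $K^{5/2}D^2\le s\le n$.

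Let $u=(S,\mathcal K)$ range over all $S\subseteq[p]$ and $\mathcal K\subseteq[K]$ with $|S|=s$ and $|\mathcal K|=q$. Using a Hadamard matrix, fix orthogonal vectors $\mathbf v_k\in\{\pm1\}^S$ for $k\in\mathcal K$. Let $Q_k=a\mathbf v_k^T\mathbf x_S$ for $k\in\mathcal K$, and $Q_k=0$ otherwise. Define
$$
\phi_u(\mathbf x)=\frac1{2q}\sum_{l\in\mathcal K}\sum_{\xi=\pm1}\prod_{j\in S}(1+\xi\vartheta v_{lj}x_j),\qquad\Lambda_u=\phi_u(\mathbf x)\{1+RQ_A(\mathbf x)\}.
$$
Let $\Omega_u=\{\max_k|Q_k(\mathbf x)|\le1\}$ and $Z_u=\mathbf E_0\phi_u\mathbb I(\Omega_u)$. Let $P_u$ have density $\tilde\Lambda_u=\Lambda_u\mathbb I(\Omega_u)/Z_u$. Its mean outcomes are the $Q_k$, so Assumption 1 holds.

Call a quantity *negligible* if it is smaller than every fixed power of $1/n$, uniformly in $u$. Hoeffding's inequality gives
$$
P_0(\Omega_u^c)\le2q\,e^{-1/(2a^2s)}\le2q\,e^{-qD^2/2}.
$$
Also $\mathbf E_0(1+\vartheta x_j)^4\le e^{8\vartheta^2}$, so $\|\phi_u\|_4\le e^{2q}$ and $\|\Lambda_u\|_4\le2ne^{2q}$. By Hölder's inequality and $D\ge\log n$, both $1-Z_u$ and $\langle\tilde\Lambda_u,\tilde\Lambda_{u'}\rangle-\langle\Lambda_u,\Lambda_{u'}\rangle$ are negligible.

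Under the density $\phi_u$,
$$
\boldsymbol\Sigma_{SS}=(1-\vartheta^2)\mathbf I+s^{-1}\sum_l\mathbf v_l\mathbf v_l^T,
$$
which has eigenvalues in $[1-\vartheta^2,2]$. Conditioning on $\Omega_u$ changes this matrix negligibly, and the other covariates remain independent signs. Thus $\frac12\mathbf I\preceq\boldsymbol\Sigma\preceq3\mathbf I$ under $P_u$, and Assumption 2 holds for $\sqrt2\,\mathbf x$ with $\kappa=6$.

*Part (1).* In the component of $\phi_u$ with index $l$ and $\xi=1$, the mean of $Q_l$ is $a\vartheta s=\Delta_n$. Since $\max_kQ_k\ge0$ everywhere, $V(d_0)\ge(\frac12-o(1))\Delta_n$ under $P_u$. Under $P_0$, every rule has value zero.

On fresh data, $(K/n)\sum_iR_i\mathbb I\{A_i=\hat d(\mathbf x_i)\}$ is unbiased for $V(\hat d)$ and has variance at most $K/n=o(\Delta_n^2)$. Rejecting $P_0$ when this statistic exceeds $\Delta_n/8$ gives the required test.

*Part (2).* For $I\subseteq S$, let $\mathbf x^I=\prod_{j\in I}x_j$. The coefficient $\langle\phi_u,\mathbf x^I\rangle$ vanishes when $|I|=1$, and in general it is at most $\vartheta^{|I|}$ in absolute value.

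Within component $(l,\xi)$, the coordinates are independent with means $\mu_j=\xi\vartheta v_{lj}$. For $k\in\mathcal K$, the mean of $Q_k\mathbf x^I$ in this component is
$$
a\Big\{\xi\vartheta s\,\mathbb I(k=l)\,\boldsymbol\mu^I+(1-\vartheta^2)\sum_{j\in I}v_{kj}\boldsymbol\mu^{I\setminus\{j\}}\Big\}.
$$
Average over $(l,\xi)$ and use $\vartheta^2s=q$. We find that $\langle\phi_uQ_k,\mathbf x^I\rangle$ vanishes for $I=\emptyset$, and otherwise is at most $2a|I|\vartheta^{|I|-1}$ in absolute value.

For independent uniform $u$ and $u'$, let $W_1=|S\cap S'|$ and $W_2=|\mathcal K\cap\mathcal K'|$. Averaging over $(A,R)$ and applying Parseval's identity,
$$
\begin{aligned}
|\langle\Lambda_u,\Lambda_{u'}\rangle-1|
&\le\sum_{i\ge2}\binom{W_1}i\vartheta^{2i}+\frac{4a^2W_2}K\sum_{i\ge1}\binom{W_1}ii^2\vartheta^{2i-2}\\
&\le e^{2\vartheta^2W_1}\Big(\vartheta^4W_1^2+\frac{4a^2}KW_1W_2\Big).
\end{aligned}
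$$
Put $\chi=\langle\tilde\Lambda_u,\tilde\Lambda_{u'}\rangle-1$ and $W=1+W_1+W_2$. We have $n\vartheta^4\le D^{-2}$, $na^2/K=D^{-2}$ and $2\vartheta^2\le1/D$. Hence $2n|\chi|\le4D^{-2}W^2e^{W/D}$. For $t\le D$, it follows that
$$
(2n|\chi|)^t\le(4/D^2)^t(2t)!\,e^{2W}.
$$
The variables $W_1$ and $W_2$ are independent and hypergeometric, with means at most one. Their exponential moments are at most those of the corresponding binomial variables (Hoeffding (1963), Theorem 4). Thus $\mathbf Ee^{2W}\le C$.

Expand the likelihood ratio $\operatorname{avg}_u\prod_{i\le2n}\{1+(\tilde\Lambda_u-1)(\mathbf x_i,A_i,R_i)\}$ over subsets of the observations. The terms for different subsets are orthogonal. Those involving more than $D$ observations are orthogonal to $\Phi$. The remaining nonconstant terms have total squared norm
$$
\sum_{t=1}^D\binom{2n}t\mathbf E\chi^t\le C\sum_{t=1}^D\Big(\frac4{D^2}\Big)^t\frac{(2t)!}{t!}\le C\sum_{t=1}^D\Big(\frac8D\Big)^t\le\frac CD .
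$$
The Cauchy–Schwarz inequality completes the proof. ∎
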